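# SampleConv: LEARNING WITH LABEL DIFFERENTIAL PRIVACY VIA NOISELESS PROJECTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

LabelDP-Pro protects training labels by adding Gaussian noise to each gradient, and then reduces that noise by projecting onto the convex hull of the per-example per-class gradients. We ask how much privacy the projection can supply by itself, and find that the noise can be removed entirely. Our algorithm projects the *clean* gradient with entropic smoothing, samples one vertex from the projection coefficients, and steps along it. It is $(\varepsilon,\delta)$-label differentially private and compatible with amplification by subsampling. For convex Lipschitz losses its excess empirical risk is $\tilde O(1/\sqrt{\varepsilon n})$, which is near-optimal. It improves the logarithmic factors of the best published bound whenever $1/\delta$ and the number of classes are polynomial in $n$. We also prove that no way of drawing $T$ independent vertices has a smaller worst-case bias, up to a constant, if the number of classes is bounded or if $T\ge\varepsilon n$. As a consequence of the privacy analysis, i.i.d. records from a regularized maximum-entropy model, fitted without noise, are private synthetic data of near-optimal accuracy.

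## 1 INTRODUCTION

Label differential privacy (LabelDP; Chaudhuri & Hsu, 2011) applies when the features of a training set are public and its labels are sensitive. A learner in this setting can compute the gradient that each example would have under each of the $K$ labels. The true gradient lies in the convex hull of these public vectors.

LabelDP-Pro (Ghazi et al., 2024a) uses this hull to denoise DP-SGD (Abadi et al., 2016). It projects the noisy gradient onto the hull, and smooths the projection coefficients to stabilize training. Both operations count as post-processing, so they earn no privacy. They do introduce a bias, and the resulting bound for convex losses on $n$ examples is $\tilde O((\varepsilon n)^{-1/3})$. The optimal exponent is $1/2$ (Ghazi et al., 2024b).

The projection coefficients form a probability distribution over (example, label) pairs. This suggests a question: *if we project the clean gradient and only sample from the smoothed coefficients, is any noise needed?*

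With entropic smoothing of strength $\gamma$, a standard sensitivity argument shows that one sample has privacy loss $r=O(1/(\gamma n))$. Composing this bound again gives the exponent $1/3$. However, the worst-case loss is very untypical. We show that the variance of the privacy loss is $O(r/n)$, while composition assumes $r^2$. The reason is that the coefficients must keep reproducing nearly the same mean, so one label can shift the log-odds substantially only on a set of small mass. At our parameters, this saves a factor of about $\varepsilon n$ in variance, which is what the optimal exponent requires.

Our contributions are the following.

- We introduce SampleConv, which replaces the Gaussian noise of LabelDP-Pro by one draw from the projection coefficients. Its privacy guarantee holds for any model and optimizer (Section 3).
- For convex losses, we prove a near-optimal excess risk bound that improves on Ghazi et al. (2024b) when $K,1/\delta\le\mathrm{poly}(n)$. The proof applies to every smooth norm (Section 4).
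- We determine the optimal bias of $T$ private independent vertex draws, up to a constant when $K=O(1)$ or $T\ge\varepsilon n$, and up to $O(\log^{1/4}K)$ in general. SampleConv attains these bounds (Section 5).
- We obtain noiseless i.i.d. synthetic data for worst-case inputs, with sample complexity logarithmic in the number of queries. The method of Boedihardjo et al. (2022) needs more records than queries, as well as a distributional assumption (Section 6).

## 2 Label Privacy and Projection-Based Training

A dataset $D$ consists of $n$ examples $(x_i,y_i)$ with $y_i\in[K]$ and $K\ge2$. The empirical loss is $\mathcal L(w)=\frac1n\sum_i\ell(w;x_i,y_i)$. At the current weights $w$, write
$$v_{i,\kappa}=\nabla_w\ell(w;x_i,\kappa),\qquad g_I=\frac1{|I|}\sum_{i\in I}v_{i,y_i},\qquad g=g_{[n]}.$$
For nonsmooth losses we fix a choice of subgradients. We assume $\|v_{i,\kappa}\|\le C$. For the privacy results, this may be enforced by clipping.

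### 2.1 Label Differential Privacy

**Definition 1** (Dwork et al., 2006; Chaudhuri & Hsu, 2011). *Distributions $P,P'$ are $(\varepsilon,\delta)$-indistinguishable if $P(E)\le e^\varepsilon P'(E)+\delta$ and $P'(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. An algorithm is $(\varepsilon,\delta)$-LabelDP if changing one label always gives $(\varepsilon,\delta)$-indistinguishable outputs.*

Throughout, $n\ge3$, $1/n\le\varepsilon\le1$, and $0\le\delta\le1/n$. Put $\Lambda=\ln(1/\delta)\in[1,\infty]$. For $T$ training steps, our upper and lower bounds both involve the function
$$\phi(s)=\frac1s\min\left\{T,\ \frac{\Lambda}{\ln(1+s/T)}\right\}.\tag{1}$$
Since $\ln(1+n)\le2\Lambda$, we have $\phi(\varepsilon n)\ge1/(2\varepsilon n)$.

### 2.2 The AltConv Denoiser

The main variant of LabelDP-Pro, called AltConv, draws a gradient batch $I^G$ of size $n_1$ and an independent batch $I^P$ of size $n_2$. Let $\mathbf G$ have columns $v_{i,\kappa}$ for $(i,\kappa)\in I^P\times[K]$. Let $\Delta$ be the probability simplex on these columns, and $\beta\in\Delta$ the uniform distribution.

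AltConv minimizes $\|\tilde g-\mathbf G\alpha\|_2$ over $\alpha\in\Delta$, where $\tilde g$ is $g_{I^G}$ plus Gaussian noise. It then mixes the minimizer with $\beta$.

### 2.3 Smooth Norms

We call a norm $\|\cdot\|$ on $\mathbb R^d$ *$S$-smooth* (cf. Juditsky & Nemirovski, 2008) if there is a differentiable convex $\psi$ with $\psi(0)=0$ such that, for all $z,u$,
$$\psi(z)\ge\tfrac12\|z\|^2,\qquad \psi(z+u)\le\psi(z)+\langle\nabla\psi(z),u\rangle+\tfrac S2\|u\|^2.\tag{2}$$
Necessarily $S\ge1$. The dual norm is denoted $\|\cdot\|_*$.

The main example is the Euclidean norm, with $\psi=\frac12\|\cdot\|_2^2$ and $S=1$. For $p\ge2$, the $\ell_p$ and Schatten-$p$ norms have $S=p-1$ with $\psi=\frac12\|\cdot\|_p^2$ (Ball et al., 1994). Taking $p=2\ln d$ shows that the $\ell_\infty$ and operator norms have $S\le2e\ln d$ when $d\ge3$.

## 3 SampleConv

### 3.1 Sampling from a Smoothed Projection

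Simply deleting the noise from AltConv gives nothing new. With full batches and linearly independent columns, the projection recovers the true labels. Sampling from its mixture with $\beta$ is then randomized response on a random example.

We instead move the smoothing inside the projection. For a target vector $f$, define
$$\alpha(f)=\arg\min_{\alpha\in\Delta}\ \psi(f-\mathbf G\alpha)+\gamma\,\mathrm{KL}(\alpha\,\|\,\beta).\tag{3}$$

> **Algorithm 1: SampleConv**
>
> **Input:** dataset $D$, initial weights $w_0$, number of steps $T$, batch sizes $n_1,n_2$, smoothing $\gamma$.
>
> For $t=0,\dots,T-1$:
> 1. Draw independent uniform subsets $I_t^G,I_t^P\subseteq[n]$ of sizes $n_1,n_2$.
> 2. At $w_t$, form the clean gradient $g_{I_t^G}$ and the matrix $\mathbf G$ of $I_t^P$.
> 3. Sample a pair $(i_t,\kappa_t)\sim\alpha(g_{I_t^G})$.
> 4. Pass $\hat g_t=\nabla_w\ell(w_t;x_{i_t},\kappa_t)$ to the optimizer to get $w_{t+1}$.

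The model is thus trained on $T$ relabeled examples. The *transcript* $(I_t^P,i_t,\kappa_t)_{t<T}$ may be published. The gradient batches and the coefficients themselves stay secret.

### 3.2 Privacy Analysis

Let $J(P,P')=\mathrm{KL}(P\|P')+\mathrm{KL}(P'\|P)$. The analysis rests on the next lemma. The proofs for this section are in Appendix B.

**Lemma 2.** *For all targets $f,f'$,*
$$\max_j\left|\ln\frac{\alpha_j(f)}{\alpha_j(f')}\right|\le\frac{2SC\|f-f'\|}{\gamma},\qquad J\big(\alpha(f),\alpha(f')\big)\le\frac{S\|f-f'\|^2}{4\gamma}.$$

The first inequality alone would bound the divergence by a multiple of $1/\gamma^2$. The second improves this to $1/\gamma$. Both survive subsampling, so that a small secret batch is as private as the full dataset, up to constants.

**Lemma 3.** *Suppose $n_1\ge4SC^2/\gamma$, and let $r=4SC^2/(\gamma n)$. Fix $w_t$ and $I_t^P$. Let $P,P'$ be the laws of $(i_t,\kappa_t)$ on two datasets that differ in one label. Then*
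$$\max_j\left|\frac{P_j}{P'_j}-1\right|\le2r,\qquad\sum_j\frac{(P_j-P_j')^2}{P'_j}\le\frac rn.$$

Composing these two bounds with Bennett's inequality gives the guarantee.

**Theorem 4.** *If $n_1\ge\varepsilon n$ and $\gamma\ge32SC^2\phi(\varepsilon n)$, then the transcript of Algorithm 1 is $(\varepsilon,\delta)$-LabelDP.*

The theorem does not require a convex loss. Its calibration depends on neither $K$ nor $n_2$, and depends on the dimension only through $S$. In particular, $\gamma=O(SC^2\Lambda/(\varepsilon n))$ pays for $\varepsilon n$ steps.

### 3.3 Computing the Projection via Autodiff

In the Euclidean case, $\alpha(f)=\mathrm{softmax}(\mathbf G^\top\theta)$, where by (5) the vector $\theta$ minimizes
$$\ln\sum_j e^{\langle v_j,\theta\rangle}-\langle f,\theta\rangle+\frac\gamma2\|\theta\|_2^2 .$$
A gradient of this objective needs one product with $\mathbf G^\top$ and one with $\mathbf G$. Ghazi et al. (2024a) show how to compute both by automatic differentiation, without storing $\mathbf G$.

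Under Theorem 4, the condition number is at most $1+C^2/\gamma=O(\varepsilon n)$, and $\|\theta\|_2\le2C/\gamma$. Accelerated gradient descent (Nesterov, 2018) therefore comes within $\varepsilon/(4CT)$ of $\theta$ in $O(\sqrt{\varepsilon n}\log(nT))$ iterations.

This accuracy suffices. Each sampling probability is then correct within a factor $e^{\pm\varepsilon/(2T)}$, and the law of the transcript within $e^{\pm\varepsilon/2}$. The implemented algorithm is $(2\varepsilon,2\delta)$-LabelDP, and its bias grows by at most $C/T$.

## 4 Excess Risk for Convex Losses

Each $\hat g_t$ has norm at most $C$, so only its bias needs control. The proofs for this section are in Appendix C.

**Lemma 5.** *At every step,*
$$\big\|\mathbb E[\hat g_t\mid w_t]-g\big\|^2\le2\gamma\ln K+4SC^2\left(\frac1{n_1}+\frac1{n_2}\right).$$
*The last term can be dropped if $n_1=n_2=n$.*

Now let $\ell$ be convex on a compact convex set $\mathcal W\ni w_0$ of $\|\cdot\|_*$-diameter $R$. As the optimizer, use dual averaging with the convex conjugate $\psi^*$:
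$$w_t=\arg\min_{w\in\mathcal W}\ \eta\sum_{\tau<t}\langle\hat g_\tau,w\rangle+\psi^*(w-w_0),\qquad\eta=\frac R{C\sqrt{ST}}.$$
In the Euclidean case this is SGD with lazy projections.

**Theorem 6.** *Let $\delta>0$, $M=\ln K\cdot\ln(1/\delta)$, and $H=M/\ln(1+M)$. Take $T=\max\{1,\lfloor\varepsilon n/H\rfloor\}$, $n_1=n_2=\lceil\varepsilon n\rceil$, and $\gamma=32SC^2\phi(\varepsilon n)$. Then SampleConv is $(\varepsilon,\delta)$-LabelDP, and $\bar w=\frac1T\sum_{t<T}w_t$ satisfies*
$$\mathbb E\,\mathcal L(\bar w)-\min_{\mathcal W}\mathcal L\le14\,RC\sqrt{\frac{SH}{\varepsilon n}}.$$

Table 1: Excess empirical risk in the Euclidean case, in units of $RC$ and up to constants.

| Method | Gaussian noise | Excess risk |
|---|---|---|
| AltConv (Ghazi et al., 2024a) | Yes | $(\Lambda\log(Kn))^{1/6}/(\varepsilon n)^{1/3}$ |
| Vector multiplicative weights (Ghazi et al., 2024b) | Yes | $M^{1/4}\sqrt{\log n}/\sqrt{\varepsilon n}$ |
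| **SampleConv** | **No** | $\sqrt{M/\log(1+M)}/\sqrt{\varepsilon n}$ |
| Lower bound for $\delta=o(1/K)$ (Ghazi et al., 2024b) | n/a | $\min\{1,\sqrt{\log K}/\sqrt{\varepsilon n}\}$ |

We obtained the first row from Lemmas 3 and 4 of Ghazi et al. (2024a), by inserting the usual per-coordinate noise level $C\sqrt{T\Lambda}/(\varepsilon n)$ and optimizing over $T$. The second row displays the $\sqrt{\log n}$ factor in that paper's gradient oracle, which its risk bound absorbs into $\tilde O$.

When $K,1/\delta\le\mathrm{poly}(n)$, Theorem 6 is smaller than the second row by a factor $\Omega(\sqrt{\log\log n})$. If in addition $K=O(1)$, the logarithmic factor falls from $\log^{3/4}n$ to $\sqrt{\log n/\log\log n}$. For much larger $K$ or much smaller $\delta$, the second row is better.

## 5 Optimality of the Bias

We next ask whether another choice of coefficients could have a smaller bias. To isolate this question, fix public vectors $v_{i,\kappa}$ in the Euclidean unit ball, as happens for linear losses.

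A *vertex sampler* is an arbitrary map from label vectors $y\in[K]^n$ to distributions $Q_y$ on $[n]\times[K]$. It may use any internal randomness that is refreshed for each draw, including Gaussian noise. It is *private* if releasing $T$ independent draws from $Q_y$ is $(\varepsilon,\delta)$-LabelDP. Its *bias* is
$$\max_y\Big\|\mathbb E_{(i,\kappa)\sim Q_y}v_{i,\kappa}-\frac1n\sum_iv_{i,y_i}\Big\|_2 .$$
Let $B_\star$ be the supremum, over dimensions and vectors, of the least bias of a private vertex sampler.

**Theorem 7.** *Let $n\ge100$, $0\le\delta\le n^{-2}$, and $L=\lfloor\log_2K\rfloor$. There is an absolute constant $c>0$ such that, for every $T\ge1$,*
$$c\min\big\{1,\ \phi(\varepsilon n/\sqrt L)\big\}\ \le\ B_\star^2\ \le\ \min\big\{4,\ 64\ln K\cdot\phi(\varepsilon n)\big\}.$$

The upper bound is Theorem 4 and Lemma 5 with full batches. The lower bound is proved in Appendix D.

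Since $\phi(s/\sqrt L)\ge\sqrt L\,\phi(s)$, the two sides differ by at most $O(\sqrt{\log K})$. They agree up to a constant in two regimes, the second because $\ln(1+x)=\Theta(x)$ for $x\le1$:
$$B_\star^2=\begin{cases}\Theta\left(\min\left\{1,\ \dfrac T{\varepsilon n},\ \dfrac{\ln(1/\delta)}{\varepsilon n\ln(1+\varepsilon n/T)}\right\}\right)&\text{if }K=O(1),\\[3mm] \Theta\left(\min\left\{1,\ \dfrac{T\ln K\ln(1/\delta)}{\varepsilon^2n^2}\right\}\right)&\text{if }T\ge\varepsilon n.\end{cases}\tag{4}$$
Thus even the logarithm in the denominator of (1) is intrinsic to the problem. Approximate DP is also essential: when $\delta=0$, taking $\varepsilon n$ draws forces a constant bias.

## 6 Noiseless Synthetic Data

If all features are equal, LabelDP is ordinary DP for records $y_i$ in the universe $[K]$. Given $d\ge3$ queries with values in $[-1,1]$, let $v_\kappa\in[-1,1]^d$ list their values on the record $\kappa$. The true answers are $g=\frac1n\sum_iv_{y_i}$. With $p=2\ln d$, $S=2e\ln d$ and $\gamma=32S\phi(\varepsilon n)$, fit the regularized maximum-entropy model
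$$q_D=\arg\min_q\ \tfrac12\|g-\mathbb E_{\kappa\sim q}v_\kappa\|_p^2+\gamma\,\mathrm{KL}(q\,\|\,\mathrm{uniform}).$$
This is a deterministic function of the data.

**Corollary 8.** *Releasing $T$ i.i.d. records from $q_D$ is $(\varepsilon,\delta)$-DP. Their empirical query answers $\bar v$ satisfy*
$$\mathbb E\|\bar v-g\|_\infty\le8\sqrt{S\ln K\cdot\phi(\varepsilon n)}+2\sqrt{S/T}.$$
*For $\delta>0$ and $T,H$ as in Theorem 6, this is $O\big(\sqrt{H\log d/(\varepsilon n)}\big)$.*

The last bound is within a factor $O(M^{1/4})$ of the error $O(M^{1/4}\sqrt{\log d/(\varepsilon n)})$ of private multiplicative weights (Hardt & Rothblum, 2010; Hardt et al., 2012), which is near-optimal in the worst case (Bun et al., 2014). Like that algorithm, fitting $q_D$ enumerates the universe.

## 7 Conclusions and Future Work

An entropically smoothed projection, accessed only through samples, provides all the privacy that LabelDP training needs. It also has a smaller bias bound than the projection of a noisy gradient. Our results are theoretical, and we have not evaluated SampleConv on deep networks.

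Three questions remain. One is to close the $\sqrt{\log K}$ gap in Theorem 7 when $T<\varepsilon n$. Another is whether correlated noiseless draws, which our lower bound does not cover, can improve the dependence on $\delta$. The third is whether one projection can safely be reused over many steps, since each projection currently yields a single training example.

## References

M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. In *CCS*, 2016.

K. Ball, E. Carlen, and E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.

B. Balle, G. Barthe, and M. Gaboardi. Privacy amplification by subsampling: Tight analyses via couplings and divergences. In *NeurIPS*, 2018.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Private sampling: A noiseless approach for generating differentially private synthetic data. *SIAM J. Math. Data Sci.*, 2022.

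O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

K. Chaudhuri and D. Hsu. Sample complexity bounds for differentially private learning. In *COLT*, 2011.

K. Chaudhuri, C. Monteleoni, and A. Sarwate. Differentially private empirical risk minimization. *JMLR*, 2011.

L. Chua, B. Ghazi, R. Kumar, P. Manurangsi, Z. Sun, and C. Zhang. Convex optimization with local label differential privacy: Tight bounds in all privacy regimes. arXiv:2605.10200, 2026.

M. Dudík, S. Phillips, and R. Schapire. Maximum entropy density estimation with generalized regularization and an application to species distribution modeling. *JMLR*, 2007.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

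C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

M. Gaboardi, E. J. Gallego Arias, J. Hsu, A. Roth, and Z. S. Wu. Dual Query: Practical private query release for high dimensional data. In *ICML*, 2014.

B. Ghazi, N. Golowich, R. Kumar, P. Manurangsi, and C. Zhang. Deep learning with label differential privacy. In *NeurIPS*, 2021.

B. Ghazi, Y. Huang, P. Kamath, R. Kumar, P. Manurangsi, and C. Zhang. LabelDP-Pro: Learning with label differential privacy via projections. In *ICLR*, 2024a.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. On convex optimization with semi-sensitive features. In *COLT*, 2024b.

T. González, C. Guzmán, and C. Paquette. Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. arXiv:2403.02912, 2024.

M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. In *NIPS*, 2012.

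M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

J. Hsu, A. Roth, and J. Ullman. Differential privacy for the analyst via private equilibrium computation. In *STOC*, 2013.

P. Jain and A. Thakurta. (Near) dimension independent risk bounds for differentially private learning. In *ICML*, 2014.

A. Juditsky and A. Nemirovski. Large deviations of vector-valued martingales in 2-smooth normed spaces. arXiv:0809.0813, 2008.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

A. Nikolov, K. Talwar, and L. Zhang. The geometry of differential privacy: The sparse and approximate cases. In *STOC*, 2013.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

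S. Raskhodnikova, S. Sivakumar, A. Smith, and M. Swanberg. Differentially private sampling from distributions. In *NeurIPS*, 2021.

S. Shalev-Shwartz. Online learning and online convex optimization. *Found. Trends Mach. Learn.*, 2012.

Y.-X. Wang, S. Fienberg, and A. Smola. Privacy for free: Posterior sampling and stochastic gradient Monte Carlo. In *ICML*, 2015.

## A Related Work

Ghazi et al. (2021) proved dimension-independent LabelDP bounds for convex losses, with polynomial dependence on $K$. Chua et al. (2026) showed that the optimal population risk in the local model is $\Theta(RC\sqrt K/(\varepsilon\sqrt n))$ for $\varepsilon\le1$ and large $n$. They also point out that bias makes the LabelDP-Pro bound suboptimal in $n$. In the central model, Ghazi et al. (2024b) reached the optimal exponent by combining multiplicative weights, the sparse vector technique and Gaussian noise. Projecting a noisy answer onto a public convex hull goes back to Nikolov et al. (2013).

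Approximating a point of a convex hull by sampled vertices is Maurey's method (Pisier, 1981). Sampling with exponential weights is an instance of the exponential mechanism (McSherry & Talwar, 2007). Hsu et al. (2013), Gaboardi et al. (2014) and González et al. (2024) use this to privatize the iterates of multiplicative weights, and González et al. obtain near-optimal rates for bilinear problems through many rounds of such sampling. Jain & Thakurta (2014) sample coordinates from an entropy-regularized minimizer over the simplex, which is the closest precedent for our sampling step. These analyses charge each draw its worst-case likelihood ratio.

Problem (3) is regularized maximum-entropy estimation, whose Gibbs form is well known (Dudík et al., 2007). Comparing optimality conditions on neighboring datasets is the usual stability argument (Bousquet & Elisseeff, 2002; Chaudhuri et al., 2011). That argument drops a nonnegative term and yields the first half of Lemma 2. Our observation is that the dropped term is exactly the divergence between the two output distributions.

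Boedihardjo et al. (2022) asked for private synthetic data without added noise. They reweight a random subset of the Boolean cube to match $d$ low-order marginals, and can release $O(\sqrt n/d)$ records under pure DP. Their accuracy guarantee needs $n\gg d$ and data drawn from a bounded density. Corollary 8 removes both requirements, also for $\delta=0$, but their method has the advantage of not enumerating the universe. Other work studies the privacy of posterior samples (Wang et al., 2015), and the cost of one private sample that is accurate in total variation (Raskhodnikova et al., 2021).

## B Proofs for the Privacy Analysis (Section 3)

### B.1 Stability of the Coefficients

*Proof of Lemma 2.* We use the standard co-coercivity inequality
$$\langle z-z',\nabla\psi(z)-\nabla\psi(z')\rangle\ge\tfrac1S\|\nabla\psi(z)-\nabla\psi(z')\|_*^2 .$$
To verify it, note that $u\mapsto\psi(u)-\langle\nabla\psi(z'),u\rangle$ is minimized at $z'$. By (2), a suitable step from $z$ lowers this function by at least $\frac1{2S}\|\nabla\psi(z)-\nabla\psi(z')\|_*^2$. Add the resulting inequality to the one with $z,z'$ exchanged.

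The objective in (3) is strictly convex. Its minimizer $\alpha=\alpha(f)$ has full support, because the derivative of $x\ln x$ tends to $-\infty$ at zero. The optimality condition reads
$$\alpha_j=\frac{e^{\langle v_j,\theta\rangle}}{\sum_ke^{\langle v_k,\theta\rangle}},\qquad\theta=\frac{\nabla\psi(z)}\gamma,\qquad z=f-\mathbf G\alpha,\tag{5}$$
where $v_j$ is column $j$ of $\mathbf G$.

Define $\alpha',\theta',z'$ likewise for $f'$, and put $x=\|\theta-\theta'\|_*$. The normalizing constants cancel in $J$, because $\sum_j(\alpha_j-\alpha'_j)=0$. Hence
$$\begin{aligned}J(\alpha,\alpha')&=\sum_j(\alpha_j-\alpha_j')\ln\frac{\alpha_j}{\alpha'_j}=\langle\mathbf G\alpha-\mathbf G\alpha',\theta-\theta'\rangle\\&=\langle f-f',\theta-\theta'\rangle-\langle z-z',\theta-\theta'\rangle\\&\le\|f-f'\|\,x-\frac\gamma Sx^2 .\end{aligned}$$
Maximizing over $x$ proves the second claim.

Since $J\ge0$, the same display gives $x\le S\|f-f'\|/\gamma$. In (5), the logarithms of the numerator and of the denominator each change by at most $Cx$. This proves the first claim. □

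### B.2 Amplification by Subsampling

*Proof of Lemma 3.* Suppose the datasets differ in label $i$, and let $r_1=4SC^2/(\gamma n_1)\le1$. By Lemma 2, two targets within distance $2C/n_1$ give coefficients with log-ratios at most $r_1$ and with $J\le r_1/(4n_1)$.

Let $A,A'$ be the output laws conditioned on $i\in I^G$. Let $U$ be the common output law conditioned on $i\notin I^G$; it is not needed if $n_1=n$. With $\pi=n_1/n$, we have $r=\pi r_1$ and
$$P=\pi A+(1-\pi)U,\qquad P'=\pi A'+(1-\pi)U .$$
Averaging over batches that contain $i$, and using the joint convexity of $J$, gives
$$|\ln(A_j/A'_j)|\le r_1,\qquad J(A,A')\le r_1/(4n_1).$$

Next we use the usual swapping coupling (see Balle et al., 2018). In a uniform batch containing $i$, replace $i$ by a uniform index outside the batch. The result is a uniform batch avoiding $i$, and on either dataset the batch gradient moves by at most $2C/n_1$.

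Write $\bar A_j=\max\{A_j,A_j'\}$. The coupling gives $U_j\ge e^{-r_1}\bar A_j$. The same lower bound holds for $A_j'$, and so for $P_j'$. Therefore
$$|P_j-P_j'|\le\pi(1-e^{-r_1})\bar A_j\le\pi(e^{r_1}-1)P_j'\le2rP_j' .$$
Finally, $(a-a')^2/\max\{a,a'\}\le(a-a')\ln(a/a')$ for all $a,a'>0$. Thus
$$\sum_j\frac{(P_j-P_j')^2}{P_j'}\le\pi^2e^{r_1}\sum_j\frac{(A_j-A_j')^2}{\bar A_j}\le e\pi^2\frac{r_1}{4n_1}=\frac{er}{4n}\le\frac rn.\qquad\square$$

### B.3 Composition

*Proof of Theorem 4.* Since $\phi(\varepsilon n)\ge1/(2\varepsilon n)$, we have $4SC^2/\gamma\le\varepsilon n/4\le n_1$, so Lemma 3 applies. Condition on any internal randomness of the optimizer. Then $w_t$ is determined by the earlier transcript and the public features.

Fix an ordered pair $D,D'$ of datasets that differ in one label. The law of $I_t^P$ does not depend on the labels. Hence the likelihood ratio of the transcripts is $W=\prod_t(1+X_t)$, where $X_t=P_j/P'_j-1$ at the pair $j$ sampled in step $t$.

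Below, $\mathbb E'$ denotes expectation under $D'$. Conditionally on the past and on $I_t^P$, Lemma 3 shows that $X_t$ has mean $0$, second moment at most $r/n$, and $|X_t|\le2r$.

If the minimum defining $\phi(\varepsilon n)$ equals $T$, then $2rT\le\varepsilon$. In this case $W\le e^\varepsilon$ and we are done.

Otherwise, put $u=\ln(1+\varepsilon n/T)$ and $\lambda=u/(2r)$. The assumption on $\gamma$ gives $\lambda\ge4\Lambda/\varepsilon\ge1$. The function $(e^x-1-x)/x^2$ is increasing, so
$$(1+X_t)^\lambda\le e^{\lambda X_t}\le1+\lambda X_t+\frac{X_t^2}{4r^2}(e^u-1-u).$$
Take conditional expectations successively, and use $e^u-1-u\le\frac u2(e^u-1)$. This gives
$$\mathbb E'W^\lambda\le\exp\left(\frac T{4rn}\cdot\frac u2\cdot\frac{\varepsilon n}T\right)=e^{\lambda\varepsilon/4}.$$
For every event $E$, it follows that
$$\Pr_D(E)-e^\varepsilon\Pr_{D'}(E)\le\mathbb E'\big[W\mathbf 1\{W>e^\varepsilon\}\big]\le e^{-(\lambda-1)\varepsilon}\,\mathbb E'W^\lambda\le e^{\varepsilon-3\Lambda}\le\delta.\qquad\square$$

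## C Proofs for the Utility Bounds (Sections 4 and 6)

For martingale differences $\zeta_1,\zeta_2,\dots$, applying (2) one term at a time gives
$$\tfrac12\,\mathbb E\Big\|\sum_k\zeta_k\Big\|^2\le\mathbb E\,\psi\Big(\sum_k\zeta_k\Big)\le\frac S2\sum_k\mathbb E\|\zeta_k\|^2.\tag{6}$$

*Proof of Lemma 5.* Let $\alpha^\circ$ be uniform on the correctly labeled pairs $\{(i,y_i):i\in I^P\}$. Then $\mathbf G\alpha^\circ=g_{I^P}$ and $\mathrm{KL}(\alpha^\circ\|\beta)=\ln K$. Comparing $\alpha=\alpha(g_{I^G})$ with $\alpha^\circ$ in (3) yields
$$\tfrac12\|g_{I^G}-\mathbf G\alpha\|^2\le\psi(g_{I^G}-g_{I^P})+\gamma\ln K .\tag{7}$$
For full batches, the $\psi$ term is zero.

For a batch of size $m<n$, reveal its elements in random order, and let $u_k$ be the gradient of the $k$th element. The $k$th increment of the Doob martingale of the batch mean is
$$\frac1m\cdot\frac{n-m}{n-k}\big(u_k-\mathbb E[u_k\mid\text{earlier elements}]\big),$$
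which has norm at most $2C/m$. Reveal $I^G$ and then $I^P$. By (6),
$$\mathbb E\,\psi(g_{I^G}-g_{I^P})\le2SC^2(1/n_1+1/n_2).$$
The bias equals $\mathbb E[\mathbf G\alpha-g_{I^G}]$, so (7) and Jensen's inequality finish the proof. □

*Proof of Theorem 6.* Privacy follows from Theorem 4. The excess risk never exceeds $RC$, so we may assume $\varepsilon n\ge H$. Then $H\le\varepsilon n/T\le2H$.

By conjugate duality and (2), $\psi^*$ is $(1/S)$-strongly convex for $\|\cdot\|_*$, and $0\le\psi^*\le\frac12\|\cdot\|_*^2$. The regret bound for dual averaging (Shalev-Shwartz, 2012, Chapter 2) therefore gives, for every $w^*\in\mathcal W$ and every sequence with $\|\hat g_t\|\le C$,
$$\sum_{t<T}\langle\hat g_t,w_t-w^*\rangle\le\frac{R^2}{2\eta}+\frac{\eta STC^2}2=RC\sqrt{ST}.$$
Let $B$ bound the norm of the bias at every step. Taking expectations and using convexity shows that the excess risk is at most $RC\sqrt{S/T}+RB$.

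Since $\ln(1+M)\le\min\{M,\sqrt M\}$, we have $H\ge\max\{1,\sqrt M\}$. Hence
$$\ln(1+\varepsilon n/T)\ge\ln(1+\sqrt M)\ge\tfrac12\ln(1+M),$$
and so $\ln K\cdot\phi(\varepsilon n)\le2H/(\varepsilon n)$. Lemma 5 now gives $B^2\le136\,SC^2H/(\varepsilon n)$. The theorem follows from $\sqrt2+\sqrt{136}<14$. □

*Proof of Corollary 8.* Run Algorithm 1 with full batches, the $\ell_\infty$ norm, $C=1$, and the loss $\ell(w;x,\kappa)=\langle w,v_\kappa\rangle$. By (5), $\alpha_{i,\kappa}$ does not depend on $i$. Thus $\alpha_{i,\kappa}=q_D(\kappa)/n$, and the labels $\kappa_t$ are i.i.d. from $q_D$.

Theorem 4 gives privacy. Lemma 5 bounds the bias by $\sqrt{2\gamma\ln K}$, and (6) bounds the expected sampling error by $2\sqrt{S/T}$. For the last claim, use the estimates in the preceding proof when $\varepsilon n\ge H$. Otherwise the claimed error bound is trivial, since the error is at most $2$. □

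## D Proof of the Lower Bound (Section 5)

We first show that the privacy of $T$ draws strongly constrains a single draw. We then use this constraint in a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015).

### D.1 From Many Draws to One

**Lemma 9.** *Let $Q^{\otimes T}$ and $Q'^{\otimes T}$ be $(\varepsilon,\delta)$-indistinguishable. Suppose $h,p>0$ satisfy*
$$h\le\frac T4,\qquad4h\ln\left(1+\frac{4h}{Tp}\right)<\ln\frac\varepsilon{8\delta},\tag{8}$$
*where the last expression is $+\infty$ if $\delta=0$. Then, for every event $E$,*
$$|Q(E)-Q'(E)|\le\frac{20\varepsilon}h\Big(Q'(E)+\sqrt{p\,Q'(E)}\Big)+2\delta .$$

*Proof.* Let $a$ be the larger and $a'$ the smaller of $Q(E),Q'(E)$. If the claim fails, then
$$a-a'>\frac{20\varepsilon}h\big(a'+\sqrt{pa'}\big)+2\delta.$$

Privacy of one draw gives $a\le e^\varepsilon a'+\delta$, and hence $a-a'\le\varepsilon a+\delta$. Since $\delta<(a-a')/2$, these imply $a\le5a'$ and $a-a'\le2\varepsilon a$. Put $\xi=(a-a')/a$ and $\sigma=\min\{1,\sqrt{a/p}\}$. We obtain
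$$\frac{4\varepsilon}{\sigma h}\le\xi\le2\varepsilon .$$

Keep each of the $T$ draws independently with probability $1/4$, and let $X$ count the kept draws in $E$. Its two laws are $\mathrm{Bin}(T,q)$ and $\mathrm{Bin}(T,(1-\xi)q)$, where $q=a/4$. They are $(\varepsilon,\delta)$-indistinguishable by post-processing.

Set $k=\lceil Tq+2\varepsilon/\xi\rceil$ and $u=k-Tq$. Then
$$u\le2\varepsilon/\xi+1\le4\varepsilon/\xi\le\sigma h\le T/4,$$
so $q^*:=k/T\le1/2$. At every count $x\ge k$, the log-likelihood ratio of the two laws is
$$x\ln\frac1{1-\xi}-(T-x)\ln\Big(1+\frac{q\xi}{1-q}\Big)\ge\xi\,\frac{x-Tq}{1-q}\ge2\varepsilon .$$
Thus $\tau=\Pr[\mathrm{Bin}(T,q)\ge k]$ satisfies $\tau\le e^{-\varepsilon}\tau+\delta$, which gives $\tau\le2\delta/\varepsilon$.

We now bound $\tau$ from below. A binomial with integer mean has that mean as a median (Kaas & Buhrman, 1980), so $\Pr[\mathrm{Bin}(T,q^*)\ge k]\ge1/2$. Writing $\mathrm{kl}$ for the Bernoulli divergence, data processing gives
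$$T\,\mathrm{kl}(q^*\|q)\ge\tfrac12\ln(1/\tau)-\ln2 .$$
Since $1-q^*\ge q$, we have $(1-q)/(1-q^*)\le q^*/q$. Bounding $\mathrm{kl}$ by its symmetrization and using $a\ge\sigma^2p$, we get
$$T\,\mathrm{kl}(q^*\|q)\le u\ln\frac{q^*(1-q)}{q(1-q^*)}\le2u\ln\Big(1+\frac u{Tq}\Big)\le2\sigma h\ln\Big(1+\frac{4h}{\sigma Tp}\Big).$$
The last expression is increasing in $\sigma\le1$. Therefore
$$\ln\frac1{4\tau}\le4h\ln\Big(1+\frac{4h}{Tp}\Big).$$
Together with $\tau\le2\delta/\varepsilon$, this contradicts (8). □

### D.2 The Hard Instances

*Proof of the lower bound in Theorem 7.* Put
$$s=\frac{\varepsilon n}{\sqrt L},\qquad p_0=10^{-8}\min\{1,\phi(s)\},\qquad b=\lceil1/p_0\rceil .$$
We construct vectors for which every private sampler has bias $B$ with $B^2\ge p_0/96$. Throughout, $V$ denotes the vector of a single draw.

**Case 1: $b>n$.** Here $p_0<1/n$. Name two of the labels $\pm1$ and set $v_{i,\pm1}=\pm e_i$. All other labels get the zero vector.

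For uniform $y\in\{\pm1\}^n$, let $a_\pm=\sum_i\Pr[V=\pm y_ie_i]$. Then $a_++a_-\le1$. Flipping label $i$ and summing over $i$ gives $a_+\le e^\varepsilon a_-+n\delta\le3a_-+0.01$. Hence $\mathbb E\langle V,y\rangle\le a_+\le0.76$.

On the other hand, $\langle g,y\rangle=1$ and $\|y\|_2=\sqrt n$. So $B\sqrt n\ge0.24$, and $B^2\ge1/(20n)\ge p_0/20$.

**Case 2: $b\le n$.** Let $p=1/b\in[p_0/2,p_0]$, and suppose for contradiction that $B^2\le p/48$.

*The instance.* Form $b$ groups of $m=\lfloor n/b\rfloor$ examples, so that $bm\ge n/2$. Identify $2^L$ of the labels with $\{\pm1\}^L$, and work in $(\mathbb R^L)^b$. For an example $i$ in group $j$ and $\kappa\in\{\pm1\}^L$, let $v_{i,\kappa}$ equal $\kappa/\sqrt L$ in block $j$ and zero elsewhere. All other vectors are zero, and the ungrouped examples have fixed labels.

Draw $\mu_1,\dots,\mu_b$ independently and uniformly from $[-1,1]^L$. Draw the labels in group $j$ independently, with independent coordinates and mean $\mu_j$. Let $V$ come from $Q_y$. Independently, pick a uniform grouped example $i$, and let $j$ be its group. Define
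$$Z=\langle V_j,\,y_i-\mu_j\rangle .$$

*Small bias makes $\mathbb EZ$ large.* Let $\Sigma_k$ be the sum of the labels in group $k$, so that block $k$ of $g$ is $\Sigma_k/(n\sqrt L)$. Laplace's rule of succession gives $\mathbb E[\mu_k\mid y]=\Sigma_k/(m+2)$. Hence $\mathbb E[\Sigma_k-m\mu_k\mid y]=2\Sigma_k/(m+2)$. Given $y$, the draw $V$ is independent of $\mu$, so
$$\mathbb EZ=\frac{2n\sqrt L}{bm(m+2)}\,\mathbb E\langle V,g\rangle .$$
Each coordinate of $\Sigma_k$ has second moment $m+m(m-1)/3=m(m+2)/3$. Thus
$$\Gamma:=\mathbb E\|g\|_2^2=\frac{bm(m+2)}{3n^2}\ge\frac p{12}\ge4B^2 .$$
By Cauchy–Schwarz, $\mathbb E\langle V,g\rangle\ge\Gamma-B\sqrt\Gamma\ge\Gamma/2$. We conclude that
$$\mathbb EZ\ge\frac{\sqrt L}{3n}.\tag{9}$$

*Privacy makes $\mathbb EZ$ small.* Obtain $y'$ from $y$ by redrawing label $i$ with mean $\mu_j$. Let $V'$ come from $Q_{y'}$, and put $Z'=\langle V_j',y_i-\mu_j\rangle$.

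Given $(i,\mu)$, the label $y_i$ is independent of $V'$, so $\mathbb EZ'=0$. The pair $(y',i)$ has the same law as $(y,i)$, so $V'$ is independent of $j$. Since $V'$ has at most one nonzero block, $\Pr[V_j'\ne0]\le p$. Hoeffding's inequality then gives
$$\Pr[\pm Z'>t]\le p\,e^{-t^2/2}\qquad(t\ge0).\tag{10}$$

Take $h=1000\,sp$. We check condition (8) using $p\le10^{-8}\phi(s)$. First, $h\le T/4$. Second, if $\delta>0$,
$$4h\ln\Big(1+\frac{4h}{Tp}\Big)\le4000^2\,sp\ln(1+s/T)\le0.16\,\Lambda<\ln\frac\varepsilon{8\delta}.$$
The last step holds because $\varepsilon\ge1/n$, $\delta\le n^{-2}$ and $n\ge100$ give $\ln\frac{\varepsilon}{8\delta}\ge\Lambda/2-\ln8\ge\Lambda/4$. If $\delta=0$, the second condition is automatic.

Condition on $(i,\mu,y,y')$. Apply Lemma 9 to $Q_y$ and $Q_{y'}$, with the event that the drawn vector $v$ satisfies $\pm\langle v_j,y_i-\mu_j\rangle>t$. Averaging, and using (10) and the concavity of the square root, we get
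$$\big|\Pr[\pm Z>t]-\Pr[\pm Z'>t]\big|\le\frac{20\varepsilon p}h\big(e^{-t^2/2}+e^{-t^2/4}\big)+2\delta .$$
Both $|Z|$ and $|Z'|$ are at most $2\sqrt L$. Integrating over $t\in[0,2\sqrt L]$ for both signs gives
$$\mathbb EZ=\mathbb EZ-\mathbb EZ'\le\frac{122\,\varepsilon p}h+8\delta\sqrt L\le(0.122+0.08)\frac{\sqrt L}n .$$
This contradicts (9). Hence $B^2>p/48\ge p_0/96$. □
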